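# Necessity of the Slater Condition for Nonnegative Best Interpolation with Narrow Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be the nonnegative cone of an atomless $L_p$ space, $1<p<\infty$, let $A:L_p\to Y$ be a narrow operator with dense range, and let $d\in AC$. It is known that the projection of every $z$ onto $C\cap A^{-1}d$ has a Lagrange multiplier if $d\in\operatorname{int}AC$. We prove that otherwise only a first category set of $z$ have one. We also determine the worst-case norm of the smallest multiplier over $\|z\|\le r$ as $r\to\infty$, with the exact constant. For $p=2$ and $\dim Y<\infty$, this norm divided by $r^2$ tends to $1/(4\operatorname{dist}(d,Y\setminus AC))$. For operators that need not be narrow, with $Y^*$ separable, the condition $d\in\operatorname{int}AC$ is equivalent to the existence of bounded Galerkin multipliers for every $z$.

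## 1. INTRODUCTION

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space without atoms, $1<p<\infty$, $q:=p/(p-1)$, and $C$ the cone of nonnegative functions in the real space $X:=L_p(\Omega)$. Let $A$ be a bounded linear map from $X$ to a real Banach space $Y$. Replacing $Y$ by $\overline{\operatorname{ran}A}$, we always assume that $A$ has dense range. For $d\in AC$ and $z\in X$, the problem

$$\min\{\|x-z\|:x\in K:=C\cap A^{-1}d\} \tag{1.1}$$

has a unique solution $P_K(z)$. Write $Jh:=|h|^{q-1}\operatorname{sgn}h$. We ask when

$$P_K(z)=(z+JA^*y)_+\qquad\text{for some }y\in Y^*. \tag{1.2}$$

Such a $y$ is called a *multiplier* for $z$. For $p=2$, (1.2) reads $P_K(z)=P_C(z+A^*y)$.

Formula (1.2) goes back to [M85] for $z=0$ and $\dim Y<\infty$, and was studied in Hilbert spaces in [C90, C92]. By Zhao [Z93, Corollary 3.1, Theorems 4.1 and 5.1], it holds for every $z$, whatever the dimension of $Y$, under the Slater condition

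$$d\in\operatorname{int}AC. \tag{1.3}$$

In [Z93] this hypothesis is defended on the ground that stability under perturbations of $d$ requires it. That argument leaves open whether (1.3) can be weakened when $d$ is fixed.

For general convex sets it can. In Hilbert space with $\dim Y<\infty$, the exact condition is the strong conical hull intersection property (strong CHIP) of [D97]. Bounded linear regularity lies between the Slater condition and the strong CHIP [B99], and is strictly stronger than the latter [B00]. Further conditions, based on closedness or on quasi relative interiors, are surveyed in [B12].

The closest converse that we know is due to Wachsmuth [W22]. For pointwise bounds and *finitely many* linear constraints, he showed that a feasible function lying strictly between the bounds is not only sufficient for the existence of multipliers (cf. [B92]) but also, in a suitable sense, necessary. Converses of the type found in [G77] are different: they assume that the whole set of multipliers is bounded.

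We prove a converse for infinitely many constraints, assuming only that multipliers exist. Following [P90], we call $A$ *narrow* if, for every $S\subset\Omega$ of finite measure and every $\varepsilon>0$, there is an $x$ with

$$|x|=\chi_S,\qquad \int x=0,\qquad \|Ax\|<\varepsilon. \tag{1.4}$$

Compact operators and locally finite systems of moment functionals are narrow. So is every operator into a Hilbert space if $p<2$. If $p=2$ and $Y$ is a Hilbert space, narrowness means only that $A$ is not bounded below on any $L_2(S)$ with $\mu(S)>0$ (see [R17] and Theorem 4.1).

Our first result, Theorem 3.2, is that **if $A$ is narrow and (1.3) fails, then (1.2) fails for all $z$ outside a set of first category.** For these operators, therefore, every condition that guarantees (1.2) for all $z$ implies (1.3). In particular, a strictly positive interpolant is no substitute for (1.3) when $\dim Y=\infty$.

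The second result is quantitative. Let $m(z)$ be the least norm of a multiplier for $z$, with $m(z):=\infty$ if there is none. Let $\delta$ be the supremum of the radii of those balls about $d$ that are covered by the image of a bounded part of $C$. Theorem 3.3 states that, for narrow $A$,

$$\lim_{r\to\infty}\ \frac1{r^p}\sup_{\|z\|\le r}m(z)=\frac1{p\,q^{p-1}\,\delta}. \tag{1.5}$$

When $\dim Y<\infty$, $\delta$ is the distance from $d$ to the infeasible data. Upper bounds for dual solutions in terms of that distance are classical [R94]. The matching lower bound seems to be new even for finitely many constraints. Its proof combines two old devices: convexification by rapid oscillation, as in Lyapunov's theorem, and exact penalization. Theorem 3.2 adds the category argument of Banach and Steinhaus.

Section 2 collects the standard facts that we need, and Section 3 contains the lower bounds. Section 4 treats $p=2$ and shows that the hypotheses matter: the converse is false for general $A$, for a single $z$, and for two-sided bounds. In Section 5 we drop narrowness and prove that (1.3) is necessary for the stability of the usual finite-dimensional approximations, with sharp rates of divergence.

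We write $(\cdot,\cdot)$ for dual pairings, $B_X$ and $B_Y$ for closed unit balls, and $U(w,r)$ for the open ball in $X$ with center $w$ and radius $r$. Further, $x_\pm:=\max\{\pm x,0\}$, $1/0:=\infty$, $1/\infty:=0$, and

$$\gamma:=p\,q^{p-1}=p^p/(p-1)^{p-1}.$$

Relations between functions are meant almost everywhere.

## 2. PRELIMINARIES ON MULTIPLIERS AND NARROW OPERATORS

The three lemmas of this section do not use narrowness. Put $f_z(x):=\|x-z\|^p/p$, so that $\nabla f_z(x)=J^{-1}(x-z)$. Pointwise minimization shows that, for $h\in L_q$,

$$(z+Jh)_+\ \text{ is the unique minimizer of } f_z-(h,\cdot)\text{ on }C. \tag{2.1}$$

Hence $y$ is a multiplier for $z$ iff $A(z+JA^*y)_+=d$, and also iff

$$f_z(P_K(z))\le f_z(c)-(y,Ac-d),\qquad\forall c\in C. \tag{2.2}$$

**LEMMA 2.1.** *If $z$ has a multiplier, it has one of least norm. The sets $\{z:m(z)\le M\}$ are closed.*

*Proof.* Suppose $z_n\to z$, $y_n$ is a multiplier for $z_n$, and $\limsup\|y_n\|\le M<\infty$. The left side of (2.2) equals $\operatorname{dist}(z,K)^p/p$, which is continuous in $z$. So any weak\* cluster point of $(y_n)$ satisfies (2.2), and its norm is at most $M$. Both claims follow. ■

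For $R>0$, the set $D_R:=A(C\cap RB_X)$ is convex and weakly compact, with support function $v\mapsto R\|(A^*v)_+\|_q$. Thus the inclusion

$$d+sB_Y\subset D_R \tag{2.3}$$

is equivalent to

$$s\|v\|\le R\|(A^*v)_+\|_q-(v,d),\qquad\forall v\in Y^*. \tag{2.4}$$

The number $\delta\in[0,\infty]$ in (1.5) is the supremum of all $s\ge0$ such that (2.3) holds for some $R$.

**LEMMA 2.2** (cf. [R76]). *Condition (1.3) holds iff $\delta>0$. If $\dim Y<\infty$, then $\delta=\operatorname{dist}(d,Y\setminus AC)$.*

*Proof.* Clearly $\delta\le\operatorname{dist}(d,Y\setminus AC)$. Suppose $d+\varepsilon B_Y\subset AC=\bigcup_nD_n$ with $\varepsilon>0$. By Baire's theorem, some $D_n$ contains a ball $d+e+sB_Y$ with $\|e\|<\varepsilon$ and $s>0$. Increasing $n$, we have $d-e\in D_n$ as well, so $d+(s/2)B_Y\subset D_n$.

If $\dim Y<\infty$, a ball about $d$ of radius less than $\operatorname{dist}(d,Y\setminus AC)$ lies in the convex hull of finitely many points of $AC$, hence in some $D_n$. ■

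**LEMMA 2.3.** *If (2.3) holds with $s>0$, then every $z$ has a multiplier, and every multiplier $y$ for $z$ satisfies*

$$\|y\|\le(\|z\|+R)^p/(\gamma s). \tag{2.5}$$

*Proof.* As in [Z93, Section 3], consider the convex function $e\mapsto\inf f_z(C\cap A^{-1}e)$. It is nonnegative and bounded above near $d$, so it has a subgradient at $d$. Any such subgradient satisfies (2.2).

Now let $y$ be any multiplier, $x:=P_K(z)$, and $c\in C$. The first order condition for (2.1) gives

$$(y,Ac-d)\le(J^{-1}(x-z),c-x)\le\|x-z\|^{p-1}\|c-z\|-\|x-z\|^p\le\|c-z\|^p/\gamma,$$

because $\max_{t\ge0}(t^{p-1}-t^p)=1/\gamma$. Take the supremum over $c\in C\cap RB_X$. ■

We recall two well-known classes of narrow operators; see [P13] for the general theory.

(i) Suppose $\Omega$ is the disjoint union of $\Omega_1,\Omega_2,\dots$ and $A$ is compact on each $L_p(\Omega_j)$. A Rademacher sequence on $S\cap\Omega_j$ is weakly null, so one of its terms has an image of norm less than $2^{-j}\varepsilon$. The sum of these terms satisfies (1.4).

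(ii) Suppose $p<2$ and $Y$ is a Hilbert space. Split $S$ into $n$ sets $S_i$ of equal measure and take $x_i$ with $|x_i|=\chi_{S_i}$ and $\int x_i=0$. By the parallelogram law, $\|A\sum\pm x_i\|^2\le\|A\|^2n(\mu(S)/n)^{2/p}$ for some choice of signs. This bound tends to $0$.

## 3. LOWER BOUNDS FOR LAGRANGE MULTIPLIERS

For $g\in C$ and $k\in X$, define

$$\Psi(g,k):=p^p\|g-k_+\|^p+\gamma\int g\,k_-^{p-1}. \tag{3.1}$$

The point of the next proposition is that $k_-$ enters (3.1) with the power $p-1$ rather than $p$.

**PROPOSITION 3.1.** *Suppose $A$ is narrow and $m\le M<\infty$ on $U(w,r)$. If $v\in Y^*$ and*

$$\Psi(g,w+JA^*v)<r^p \tag{3.2}$$

*for some $g\in K$, then $\|v\|\le M$.*

The proof rests on two lemmas. The first is an approximate form of Lyapunov's theorem.

**LEMMA 3.1.** *Let $A$ be narrow, let $\theta:\Omega\to[0,1]$ be measurable, and let $F\subset L_p$ and $G\subset L_1$ be finite. Then there are measurable sets $T_n\subset\{\theta>0\}$ such that*

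$$A(x\chi_{T_n})\to A(x\theta)\quad(x\in F),\qquad \int_{T_n}\varphi\to\int\theta\varphi\quad(\varphi\in G).$$

*Proof.* Let $S$ have finite measure. By $l$ rounds of halving according to (1.4), we can split $S$ into $2^l$ sets $S_i$ of equal measure, with each $A\chi_{S_i}$ as close to $2^{-l}A\chi_S$ as we wish. Taking unions, for each dyadic rational $\tau\in[0,1]$ we find $T\subset S$ with $\mu(T)=\tau\mu(S)$ and $A\chi_T$ arbitrarily close to $\tau A\chi_S$.

Since $|\chi_T-\theta|\le1$ for every $T$, we may assume by approximation that the members of $F$ and $G$ are integrable simple functions. We may then replace $\theta$ by $2^{-l}\lfloor2^l\theta\rfloor$ with $l$ large. Now there are finitely many disjoint sets of finite measure on each of which all these functions are constant, and outside of which the members of $F$ and $G$ vanish. Apply the first paragraph to each of these sets. ■

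**LEMMA 3.2.** *If $A$ is narrow and $m\le M<\infty$ on $U(w,r)$, then $K$ contains a strictly positive function.*

*Proof.* Let $\nu$ be a finite measure equivalent to $\mu$. The supremum of $\nu\{g>0\}$ over $g\in K$ is attained, namely by a convergent convex combination, with positive weights, of a maximizing sequence. Let $g$ attain it. By convexity, every member of $K$ vanishes on $\{g=0\}$.

Suppose $S\subset\{g=0\}$ and $0<\mu(S)<\infty$. Given $t>0$, choose $\tau\in(0,1)$ with $\tau\int_S|t-w|^p<r^p$. Apply Lemma 3.1 with $\theta=\tau\chi_S$, $F=\{\chi_S\}$, and $G=\{\chi_S,|t-w|^p\chi_S\}$. For large $n$, the function $z_n:=w+(t-w)\chi_{T_n}$ lies in $U(w,r)$, so it has a multiplier $y_n$ with $\|y_n\|\le M$.

Since $P_K(z_n)=0$ on $T_n$, (1.2) gives $A^*y_n\le-t^{p-1}$ there. Hence

$$t^{p-1}\mu(T_n)\le-(y_n,A\chi_{T_n})\le M\|A\chi_{T_n}\|.$$

Letting $n\to\infty$ and dividing by $\tau$, we get $t^{p-1}\mu(S)\le M\|A\chi_S\|$. This is impossible for large $t$. ■

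*Proof of Proposition 3.1.* By Lemma 3.2 and convexity, strictly positive functions are dense in $K$. Since $\Psi$ is continuous in $g$, we may assume $g>0$. Put

$$h:=A^*v,\qquad k:=w+Jh,\qquad a:=\max\{g,\ k_-/(p-1)\}\in X,\qquad\theta:=g/a.$$

Where $a=g$, we have $\theta=1$ and $|a-k|\le p|g-k_+|$. Where $a>g$, we have $k<0$ and $a-k=pa$, so $\theta|a-k|^p=p^pga^{p-1}=\gamma gk_-^{p-1}$. Also $(1-\theta)k_+=0$ everywhere. Therefore

$$\int\big(\theta|a-k|^p+(1-\theta)k_+^p\big)\le\Psi(g,k)<r^p. \tag{3.3}$$

Fix a measurable $\beta$ with $|\beta|\le1$ and a number $\tau\in(0,1)$, and let

$$\varphi_\tau:=\big(|Jh|^p-|Jh-\tau\beta a|^p\big)/p\in L_1.$$

Take the sets $T_n$ of Lemma 3.1 for $\theta$, $F=\{a,\beta a\}$, and $G=\{|a-k|^p,\ k_+^p,\ \varphi_\tau\}$. Define

$$z_n:=\begin{cases}a-Jh&\text{on }T_n,\\ w-k_+&\text{off }T_n,\end{cases}\qquad x_n:=a\chi_{T_n},\qquad c_n:=(1-\tau\beta)x_n\in C.$$

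Then $\|z_n-w\|^p$ tends to the left side of (3.3), so $m(z_n)\le M$ for large $n$. Moreover,

$$Ax_n\to Ag=d,\qquad Ac_n\to d-\tau A(\beta g). \tag{3.4}$$

The function $z_n+Jh$ equals $a$ on $T_n$ and $-k_-$ off $T_n$. Thus $x_n=(z_n+Jh)_+$. Using first (2.1) and then (2.2), we obtain for large $n$

$$f_{z_n}(x_n)-(v,Ax_n-d)\le f_{z_n}(P_K(z_n))\le f_{z_n}(c_n)+M\|Ac_n-d\|.$$

Here $f_{z_n}(x_n)-f_{z_n}(c_n)=\int_{T_n}\varphi_\tau$. Letting $n\to\infty$ and using (3.4), we find

$$\int\theta\varphi_\tau\le\tau M\|A(\beta g)\|.$$

As $\tau\to0$, the quotient $\varphi_\tau/\tau$ tends to $h\beta a$ and is dominated by $(|Jh|+a)^{p-1}a\in L_1$. Since $\theta a=g$, it follows that

$$(v,A(\beta g))\le M\|A(\beta g)\|.$$

The positive multiples of the functions $\beta g$ are dense in $X$, because $g>0$. As $A$ has dense range, $\|v\|\le M$. ■

We next turn this into an inequality whose constant does not depend on $A$ or $Y$.

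**PROPOSITION 3.2.** *For $r,b>0$ there is a $\kappa=\kappa(p,r,b)>0$ with the following property. If $A$ is narrow, $\operatorname{dist}(0,K)\le b$, $\|w\|\le b$, and $m\le M<\infty$ on $U(w,r)$, then*

$$\kappa\|v\|\le2M\max\{\|(A^*v)_+\|_q,\ -(v,d)\},\qquad\forall v\in Y^*. \tag{3.5}$$

*Proof.* By homogeneity, it suffices to prove $\|v\|\le2M$ whenever the maximum in (3.5) is at most $\kappa$. Fix such a $v$ and put $u:=A^*v$.

Let $g:=P_K(w)$ and $e:=g-w$. Then $\|e\|\le2b$, $\|g\|\le3b$, and

$$\|Ju_+\|\le\kappa^{q-1},\qquad\int gu_-=\int gu_+-(v,d)\le(3b+1)\kappa. \tag{3.6}$$

Choose a multiplier $y_0$ for $w$ with $\|y_0\|\le M$. By (1.2), $A^*y_0\le J^{-1}e$, with equality on $\{g>0\}$. We shall verify (3.2) for $y_0+v$. Put $k:=w+J(A^*y_0+u)$.

For each $\eta>0$ there is an $L=L(p,\eta)$ such that

$$|J(\xi+\zeta)-J\xi|\le\eta|J\xi|+L|J\zeta|,\qquad\forall\xi,\zeta\in\mathbb R.$$

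Indeed, the first term on the right suffices when $|\zeta|/|\xi|$ is small, and the second suffices otherwise. Since $J$ is increasing, it follows that

$$k\le g+\eta|e|+LJu_+\ \text{ on }\Omega,\qquad k\ge g-\eta|e|-LJu_-\ \text{ on }\{g>0\}.$$

Consequently, on all of $\Omega$,

$$|g-k_+|\le\eta|e|+LJu_++\min\{g,LJu_-\},$$

$$gk_-^{p-1}\le2^{p-1}\big(\eta^{p-1}g|e|^{p-1}+L^{p-1}gu_-\big).$$

Note that $\min\{g,LJu_-\}^p\le L^{p-1}gu_-$. With $\kappa':=L^{p-1}(3b+1)\kappa$, (3.6) and Hölder's inequality now give

$$\Psi(g,k)\le p^p\big(2b\eta+L\kappa^{q-1}+(\kappa')^{1/p}\big)^p+2^{p-1}\gamma\big(\eta^{p-1}(3b)^p+\kappa'\big).$$

Choose first $\eta$ and then $\kappa$, depending only on $p,r,b$, so that the right side is less than $r^p$. Proposition 3.1 yields $\|y_0+v\|\le M$, whence $\|v\|\le2M$. ■

This leads to a uniform boundedness principle for multipliers.

**THEOREM 3.1.** *Let $A_i:X\to Y_i$, $i\in I$, be narrow operators with dense range, and let $d_i\in A_iC$. Let $K_i$ and $m_i$ be the corresponding feasible sets and least multiplier norms. Suppose that $\rho:=\sup_i\operatorname{dist}(0,K_i)<\infty$, and that $\sup_im_i(z)<\infty$ for all $z$ in a set of second category. Then there is an $s>0$ such that*

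$$d_i+sB_{Y_i}\subset A_i\big(C\cap(\rho+1)B_X\big),\qquad\forall i\in I.$$

*Proof.* The sets $\{z:\sup_im_i(z)\le M\}$, $M=1,2,\dots$, are closed by Lemma 2.1. So one of them contains a ball $U(w,r)$. By Proposition 3.2, (3.5) holds for all the pairs $(A_i,d_i)$ with the same $\kappa$ and $M$.

Since $K_i$ meets $\rho B_X$, we have $(v,d_i)\le\rho\|(A_i^*v)_+\|_q$. Hence the maximum in (3.5) is at most $(\rho+1)\|(A_i^*v)_+\|_q-(v,d_i)$. This gives (2.4) with $s=\kappa/(2M)$ and $R=\rho+1$. ■

**THEOREM 3.2.** *Let $A$ be narrow and $d\in AC$. If $d\in\operatorname{int}AC$, then (1.2) holds for every $z\in X$. Otherwise, the set of $z$ for which (1.2) holds is of first category in $X$.*

*Proof.* The first assertion follows from Lemmas 2.2 and 2.3. The second is Theorem 3.1 for a single operator. ■

For instance, (1.3) fails for every $d$ if $A$ is compact and $\dim Y=\infty$, because each $D_R$ is then compact. It also fails for every $d$ in the problem arising from convex interpolation at the integers, where

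$$A:L_p(\mathbb R)\to\ell_p(\mathbb Z),\qquad (Ax)_i:=\int(1-|t-i|)_+\,x(t)\,dt,$$

because the nonnegative cone of $\ell_p(\mathbb Z)$ has no interior. Both operators are narrow by (i) of Section 2. So, whatever the data, a typical $z$ has no multiplier.

For finitely many constraints, [M85] repairs the formula by inserting a factor $\chi_{\Omega_0}$, and [Z93] asks about this variant when $\dim Y=\infty$. Given a measurable $\Omega_0\subset\Omega$, by the *problem restricted to $\Omega_0$* we mean (1.1) with $X$, $C$, $Y$ replaced by $L_p(\Omega_0)$, $C\cap L_p(\Omega_0)$, $\overline{AL_p(\Omega_0)}$.

**COROLLARY 3.1.** *Let $A$ be narrow and fix $\Omega_0$. Suppose that for each $z$ in a set of second category there is a $y\in Y^*$ with*

$$P_K(z)=(z+JA^*y)_+\chi_{\Omega_0}.$$

*Then the problem restricted to $\Omega_0$ satisfies the Slater condition.*

*Proof.* The restricted problem is feasible and its operator is narrow. The restriction of $y$ is a multiplier for $z|_{\Omega_0}$. Under the continuous open map $z\mapsto z|_{\Omega_0}$, sets of first category have preimages of first category. Apply Theorem 3.2. ■

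*Remark.* In [Z93, Theorems 4.2 and 5.2], condition (1.3) is avoided by restricting $A$ to the closed span of $K$. That span need not be a sublattice, and the device need not produce a pointwise formula. Take $\Omega=[0,1]$, $Ax:=x-\int x$, $g(t):=t$, and $d:=Ag$. Then $K=g+\mathbb R_+$ and $P_K(0)=g$. The only $h$ with $(Jh)_+=g$ is $h(t)=t^{p-1}$. As a functional, $h$ is not constant on $K$, so it does not come from the adjoint of the restricted map.

Let $N_K(x):=\{h\in L_q:(h,c-x)\le0,\ \forall c\in K\}$, and define $N_C(x)$ likewise. When $A$ is onto, the strong CHIP at $x\in K$ means that $N_K(x)=N_C(x)+\operatorname{ran}A^*$.

**COROLLARY 3.2.** *Let $A$ be narrow and onto. If (1.3) holds, the strong CHIP holds throughout $K$. Otherwise it fails on a dense subset of $K$.*

*Proof.* For $x\in K$, we have $h\in N_K(x)$ iff $x=P_K(x+Jh)$. In that case, by (2.1), $y$ is a multiplier for $x+Jh$ iff $h+A^*y\in N_C(x)$. So the strong CHIP holds at $x$ iff every $z\in P_K^{-1}(x)$ has a multiplier. Since $P_K$ is continuous, the preimage of a nonempty relatively open subset of $K$ is nonempty and open. Apply Theorem 3.2. ■

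We now determine the size of the multipliers.

**THEOREM 3.3.** *Let $A$ be narrow, $d\in AC$, and $\rho:=\operatorname{dist}(0,K)$. Then*

$$M(r):=\sup_{\|z\|\le r}m(z)\ \ge\ \frac{r^p-(p\rho)^p}{\gamma\delta},\qquad\forall r>p\rho, \tag{3.7}$$

*and $M(r)/r^p\to1/(\gamma\delta)$ as $r\to\infty$.*

*Proof.* For (3.7), we may assume that $\delta$ and $M(r)$ are finite. Take $s>\delta$ and $t>0$ with

$$(p\rho)^p+\gamma ts<r^p.$$

For each $n$, inequality (2.4) fails with $R=n$. So there are $v_n\in Y^*$ of norm one such that $u_n:=A^*v_n$ satisfies

$$n\|(u_n)_+\|_q-(v_n,d)<s.$$

Thus $\|(u_n)_+\|_q\le(s+\|d\|)/n\to0$. With $g:=P_K(0)$, we also have

$$\int g(u_n)_-=\int g(u_n)_+-(v_n,d)\le s+o(1).$$

Put $k_n:=J(tu_n)$. Then $(k_n)_+\to0$ in $X$ and $(k_n)_-^{p-1}=t(u_n)_-$. Hence

$$\limsup_n\Psi(g,k_n)\le(p\rho)^p+\gamma ts<r^p.$$

Proposition 3.1, with $w=0$ and $v=tv_n$ for large $n$, gives $t\le M(r)$. Taking the supremum over the admissible $s$ and $t$ proves (3.7).

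If $0<s<\delta$, then Lemma 2.3 gives $M(r)\le(r+R)^p/(\gamma s)$ with $R$ independent of $r$. Together with (3.7), this proves the limit. ■

Thus the constant $1/\gamma$ in the general estimate (2.5) is asymptotically exact for *every* narrow $A$ and every $d$ with $0<\delta<\infty$.

## 4. THE HILBERT SPACE CASE

In this section $p=2$ and $Y$ is a Hilbert space. We show that narrowness is exactly the hypothesis under which the Slater condition is necessary on every subdomain. The equivalence of (a) and (b) below is due to Randrianantoanina [R17, Theorem 2.1] for operators on $L_2[0,1]$. We include a short proof that covers our setting.

**THEOREM 4.1.** *For $p=2$ and $Y$ a Hilbert space, the following are equivalent.*

(a) *$A$ is narrow.*

(b) *$A$ is not bounded below on $L_2(S)$ for any $S$ of positive measure.*

(c) *For every $\Omega_0$ of positive measure and every $d\in A(C\cap L_2(\Omega_0))$, if the problem restricted to $\Omega_0$ has a multiplier for every $z$, then it satisfies the Slater condition.*

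*Proof.* Theorem 3.2 shows that (a) implies (c).

Suppose (b) fails, so that the restriction $A_0$ of $A$ to some $L_2(\Omega_0)$ is an isomorphism onto its range. Let $d=A_0g$ with $g\ge0$. Since $A_0^*$ is onto, each $z\in L_2(\Omega_0)$ has a multiplier, obtained by solving $A_0^*y=g-z$. But the nonnegative cone of $L_2(\Omega_0)$ has empty interior. Hence (c) fails.

Assume (b), fix $S$ with $0<\mu(S)<\infty$, and put $Q(x):=\|Ax\|^2+(\int_Sx)^2$. For every $n$, every $S'\subset S$ of positive measure supports a bounded function $e$ with

$$nQ(e)<\|e\|^2. \tag{4.1}$$

To see this, shrink $S'$ until $\mu(S')<1/(2n)$, and use (b) to choose a bounded $e\in L_2(S')$ with $\|Ae\|^2<\|e\|^2/(2n)$.

We use Stegall's variational principle [S78]: a bounded continuous function on a nonempty closed bounded convex subset of a Hilbert space attains its maximum after addition of a suitable linear functional of arbitrarily small norm. Thus, for some $\ell_n$ with $\|\ell_n\|\le1$, the function

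$$H_n(x):=\|x\|^2-nQ(x)+(\ell_n,x)$$

has a maximizer $x_n$ on $\{x:|x|\le\chi_S\}$.

Suppose $|x_n|\le1-\eta$ on some $S'\subset S$ of positive measure, with $\eta>0$. For $e$ as in (4.1), the quadratic $t\mapsto H_n(x_n+te)$ would have a positive leading coefficient and a local maximum at $0$, which is impossible. So $|x_n|=\chi_S$.

From $H_n(x_n)\ge H_n(0)$ we get $nQ(x_n)\le\mu(S)+\mu(S)^{1/2}$. Therefore $Ax_n\to0$ and $\int x_n\to0$. Reversing the sign of $x_n$ on a suitable set of measure $|\int x_n|/2$ gives (1.4) for large $n$. ■

In the following examples $\Omega=[0,1]^2$. The operators satisfy (b), since they map $\chi_S\,r_n(t_1)r_n(t_2)$ to a null sequence, where the $r_n$ are the Rademacher functions.

**EXAMPLE 4.1.** Let $Ax$ be the pair of marginals of $x$, and let $Y$ consist of the pairs in $L_2[0,1]\times L_2[0,1]$ with equal integrals. For $d=(1,1)$, (1.1) is the quadratically regularized transport problem with cost $-z$. Nutz [N25] shows that it has integrable potentials, provided the cost is bounded below by a sum of integrable functions of one variable. Since $AC$ has empty interior, Theorem 3.2 shows that only a first category set of costs in $L_2$ admit square integrable potentials. This happens although the constant function $1$ is feasible.

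**EXAMPLE 4.2.** *The exceptional set in Theorem 3.2 can be dense and contain $0$.* Let $Y=L_2[0,1]$,

$$(Ax)(t_1):=\int_0^1x(t_1,t_2)\,dt_2, \tag{4.2}$$

and $d=1$. Again $AC$ has empty interior. For bounded $z$, the equation $\int_0^1(z(t_1,t_2)+y(t_1))_+\,dt_2=1$ has a unique solution $y(t_1)$. It is measurable and satisfies $|y|\le1+\|z\|_\infty$, so $y$ is a multiplier.

**EXAMPLE 4.3.** *Theorem 3.2 does not extend to two-sided bounds.* Take $A$ as in (4.2), $C':=\{x:|x|\le1\}$, and $d=0$. Then $AC'$ has empty interior. Let $\pi$ be the projection of $\mathbb R$ onto $[-1,1]$. For $z\in X$, put $b(t_1):=1+4\int_0^1|z(t_1,t_2)|\,dt_2$. By Markov's inequality, the continuous nondecreasing function

$$\xi\mapsto\int_0^1\pi(z(t_1,t_2)+\xi)\,dt_2$$

is at least $1/2$ at $b(t_1)$ and at most $-1/2$ at $-b(t_1)$. Its smallest zero $y(t_1)$ is measurable, and $|y|\le b\in L_2[0,1]$. So $AP_{C'}(z+A^*y)=d$. Hence, for every $z$, the projection of $z$ onto $C'\cap A^{-1}d$ has the form $P_{C'}(z+A^*y)$.

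## 5. FINITE SECTIONS OF NONNEGATIVE BEST INTERPOLATION

In computations one imposes only finitely many of the interpolation conditions. Operators of finite rank are narrow, so Theorem 3.1 applies to these sections even when $A$ is not narrow. We return to general $p\in(1,\infty)$.

Let $V_1\subset V_2\subset\cdots$ be finite-dimensional subspaces of $Y^*$ whose union is norm dense. The Galerkin equations for (1.2) are

$$y_n\in V_n,\qquad\big(v,\ A(z+JA^*y_n)_+-d\big)=0,\quad\forall v\in V_n. \tag{5.1}$$

**THEOREM 5.1.** *Let $A$ be any bounded operator with dense range, $d\in AC$, and $(V_n)$ as above. If (1.3) holds, then for every $z$ the equations (5.1) are solvable, and their solutions are bounded independently of $n$. Otherwise, the set of $z$ for which (5.1) has a bounded sequence of solutions is of first category.*

*Proof.* Let $Y_n:=V_n^*$, and let $A_nx$ and $d_n$ be the functionals induced on $V_n$ by $Ax$ and $d$. Then $A_n^*=A^*|_{V_n}$ is injective, so $A_n$ is onto. The solutions of (5.1) are the multipliers for $(A_n,d_n)$, and the feasible set of this problem contains $K$.

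By density, (2.4) holds for $(A,d)$ with given $s$ and $R$ iff it holds for all $(A_n,d_n)$ with the same $s$ and $R$. The first assertion now follows from Lemmas 2.2 and 2.3, and the second from Theorem 3.1. ■

The same argument gives the rate of divergence in any norm. Let $g\in C$ be strictly positive. Let $E_n\subset L_q$ be nonzero finite-dimensional spaces with arbitrary norms $|\cdot|_n$, and consider the moment equations

$$h_n\in E_n,\qquad\int h\,(z+Jh_n)_+=\int hg,\quad\forall h\in E_n. \tag{5.2}$$

Define

$$\omega(h):=\|h_+\|_q+\int gh_-,\qquad\lambda_n:=\max_{h\in E_n\setminus\{0\}}\frac{|h|_n}{\omega(h)}<\infty.$$

**THEOREM 5.2.** *For every $z$, the equations (5.2) are solvable, and all their solutions satisfy*

$$|h_n|_n\le\lambda_n(\|z\|+\|g\|+1)^p/\gamma. \tag{5.3}$$

*If $\varepsilon_n>0$ and $\varepsilon_n\to0$, then for all $z$ outside a set of first category, every sequence of solutions satisfies*

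$$\limsup_{n\to\infty}\frac{|h_n|_n}{\varepsilon_n\lambda_n}=\infty. \tag{5.4}$$

*Proof.* Let $A_n:X\to E_n^*$ be the natural surjection and $d_n:=A_ng$. The solutions of (5.2) are the multipliers for $(A_n,d_n)$. With $R:=\|g\|+1$, we have

$$\omega(h)\le R\|h_+\|_q-\int gh\le R\,\omega(h). \tag{5.5}$$

By the left inequality, (2.4) holds with $s=1/\lambda_n$. Lemma 2.3 gives solvability and (5.3).

Now give $E_n$ the norm $|\cdot|_n/(\varepsilon_n\lambda_n)$. Suppose (5.4) fails on a set of second category. Since $g$ is feasible for every $n$, Theorem 3.1 and (5.5) give an $s>0$ such that

$$s|h|_n\le\varepsilon_n\lambda_nR\,\omega(h),\qquad\forall n,\ \forall h\in E_n.$$

By the definition of $\lambda_n$, this means $s\le R\varepsilon_n$ for all $n$, a contradiction. ■

**COROLLARY 5.1.** *Let $\Omega$ be the circle with normalized measure, $g=1$, and $E_n$ the real trigonometric polynomials of degree at most $n$. Fix $1<\sigma\le\infty$. For every $z\in L_p$, the solutions of (5.2) are bounded in $L_1$ and satisfy $\|h_n\|_\sigma=O(n^{1-1/\sigma})$. For all $z$ outside a set of first category,*

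$$\limsup_{n\to\infty}\frac{\log\|h_n\|_\sigma}{\log n}=1-\frac1\sigma.$$

*Proof.* We have $\|h\|_1\le\omega(h)$, so (5.3) gives the $L_1$ bound. For $h\in E_n$, the estimate $\|h\|_\infty\le(2n+1)\|h\|_1$ implies $\|h\|_\sigma\le(2n+1)^{1-1/\sigma}\omega(h)$. The Fejér kernel $F_n$ has $\omega(-F_n)=1$ and $\|F_n\|_\sigma\ge cn^{1-1/\sigma}$ with $c>0$. So $\lambda_n$ has exact order $n^{1-1/\sigma}$ for the $L_\sigma$ norm. Apply Theorem 5.2 with $\varepsilon_n=1/\log(n+1)$. ■

For $p=2$, the limit problem in Corollary 5.1 has the identity as its operator, and every $z$ has the multiplier $1-z\in L_2$. Without the sign constraint, $h_n$ would be the $n$th Fourier partial sum of $1-z$. With it, for a typical $z$ and each $\varepsilon>0$, the norm $\|h_n\|_2$ exceeds $n^{1/2-\varepsilon}$ infinitely often.

## REFERENCES

[B92] J. M. Borwein and A. S. Lewis, Partially finite convex programming, Parts I and II, *Math. Programming* **57** (1992), 15–48 and 49–83.

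[B99] H. H. Bauschke, J. M. Borwein, and W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, *Math. Program.* **86** (1999), 135–160.

[B00] H. H. Bauschke, J. M. Borwein, and P. Tseng, Bounded linear regularity, strong CHIP, and CHIP are distinct properties, *J. Convex Anal.* **7** (2000), 395–412.

[B12] R. I. Boţ and E. R. Csetnek, Regularity conditions via generalized interiority notions in convex optimization: new achievements and their relation to some classical statements, *Optimization* **61** (2012), 35–65.

[C90] C. K. Chui, F. Deutsch, and J. D. Ward, Constrained best approximation in Hilbert space, *Constr. Approx.* **6** (1990), 35–64.

[C92] C. K. Chui, F. Deutsch, and J. D. Ward, Constrained best approximation in Hilbert space, II, *J. Approx. Theory* **71** (1992), 213–238.

[D97] F. Deutsch, W. Li, and J. D. Ward, A dual approach to constrained interpolation from a convex subset of Hilbert space, *J. Approx. Theory* **90** (1997), 385–414.

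[G77] J. Gauvin, A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming, *Math. Programming* **12** (1977), 136–138.

[M85] C. A. Micchelli, P. W. Smith, J. Swetits, and J. D. Ward, Constrained $L_p$ approximation, *Constr. Approx.* **1** (1985), 93–102.

[N25] M. Nutz, Quadratically regularized optimal transport: existence and multiplicity of potentials, arXiv:2404.06847, version of 2025.

[P90] A. M. Plichko and M. M. Popov, Symmetric function spaces on atomless probability spaces, *Dissertationes Math.* **306** (1990), 1–85.

[P13] M. Popov and B. Randrianantoanina, "Narrow Operators on Function Spaces and Vector Lattices," de Gruyter, Berlin, 2013.

[R76] S. M. Robinson, Regularity and stability for convex multivalued functions, *Math. Oper. Res.* **1** (1976), 130–143.

[R94] J. Renegar, Some perturbation theory for linear programming, *Math. Programming* **65** (1994), 73–91.

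[R17] B. Randrianantoanina, On sign embeddings and narrow operators on $L_2$, *Contemp. Math.* **687** (2017); arXiv:1604.02710.

[S78] C. Stegall, Optimization of functions on certain subsets of Banach spaces, *Math. Ann.* **236** (1978), 171–176.

[W22] G. Wachsmuth, Slater conditions without interior points for programs in Lebesgue spaces with pointwise bounds and finitely many constraints, preprint, 2022.

[Z93] K. Zhao, Best interpolation with convex constraints, *J. Approx. Theory* **73** (1993), 119–135.
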